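# Logarithmic worst-case evaluation bounds for barrier methods on analytic families of problems with nonconvex constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Known worst-case bounds for interior point methods (IPMs) with nonconvex constraints grow like a power of $1/\epsilon$, whereas self-concordant convex problems need only $\mathcal O(\log(1/\epsilon))$ iterations. We obtain a logarithmic evaluation bound without convexity. The objective and constraints must be real analytic in the variables and in a parameter that ranges over a compact box. The feasible region must be bounded, and a strictly feasible point must be given.

A single randomized IPM, told neither the family nor the parameter, finds an unscaled second-order $\epsilon$-KKT point. In expectation it uses $\mathcal O(\ell)$ evaluations and solves $\mathcal O(\ell^2)$ Newton systems or trust-region subproblems, where $\ell$ is logarithmic in $1/\epsilon$ and in the inverse initial slacks. The bounds are uniform over the family and need no constraint qualification or nondegeneracy. Their constants depend on the family, hence on the dimension, and are not explicit. Arithmetic is exact. The evaluation bound has optimal order among methods that receive function information only at strictly feasible points.

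## 1 Introduction

Consider the problem

$$\operatorname*{minimize}_{x\in\mathbb R^n}\ f(x)\quad\text{subject to}\quad a(x)\ge 0,$$

where neither $f$ nor the $m\ge1$ components of $a$ have any convexity. Hinder and Ye [1] gave the first polynomial iteration bound for an IPM on this problem: $\mathcal O(\epsilon^{-7/4})$ trust-region steps reach an approximate Fritz John point. Two gaps separate this from the convex theory [2]. The dependence on $\epsilon$ is exponentially worse, and the Fritz John test divides the residual by the size of the multipliers.

We close both gaps, for the number of evaluations, on analytic models. Write $\mathcal L(x,y)=f(x)-y^Ta(x)$, $S=\operatorname{diag}(a(x))$ and $Y=\operatorname{diag}(y)$. Starting from $x_0$, we seek $(x,y)$ with

$$a(x)>0,\qquad y\ge0,\qquad y^Ta(x)\le\epsilon,\qquad \|\nabla_x\mathcal L(x,y)\|\le\epsilon, \tag{KKT1}$$

$$\nabla^2_{xx}\mathcal L(x,y)+(m+1)\nabla a(x)^TYS^{-1}\nabla a(x)\succeq-\epsilon I,\qquad f(x)\le f(x_0)+\epsilon. \tag{KKT2}$$

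These conditions are unscaled. Dividing $(1,y)$ by $1+\|y\|_1$ turns (KKT1) into the approximate Fritz John conditions of [1].

The worst case is taken over all data of a model, such as all loads on a given power network or all initial states of a given control problem. This is stronger than a convergence rate for each instance, whose constants may blow up as the data approach a degenerate instance. Here the data may be chosen after $\epsilon$.

Our method follows each trust-region step by two further moves. It reoptimizes all variables but one, and then follows the resulting valley by high-order extrapolation. The analysis establishes three facts:

1. The number of valleys visited is bounded independently of $\epsilon$.
2. Each valley is traversed in $\mathcal O(\ell^2)$ Newton steps, however close it comes to a singularity.
3. $\mathcal O(\ell)$ evaluations near a valley determine all others there to sufficient accuracy.

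**Outline.** Section 2 describes the method, Section 3 proves the supporting lemmas, and Section 4 proves the main result, Theorem 1. Section 5 treats infeasible starts, proves the lower bound and compares with existing bounds.

### 1.1 Preliminaries

**Notation.** Norms are Euclidean or operator norms unless marked. Let $Q=[-1,1]^n$.

**Assumption 1 (Analytic family).** The functions $f(x,\theta)$ and $a_i(x,\theta)$ are real analytic on a neighborhood of $Q\times\Theta$, where $\Theta$ is a compact box. For every $\theta\in\Theta$, the set $X=\{x\in Q:a(x,\theta)>0\}$ lies in the interior of $Q$.

The second condition holds, for example, if the bounds defining $Q$ are among the constraints. We suppress $\theta$. Given $x_0\in X$ and $\epsilon\in(0,1/2]$, put

$$p(x)=\prod_{i=1}^m a_i(x),\qquad \delta=\frac{\epsilon\min\{1,p(x_0)\}}{m},\qquad \ell=\log(1/\delta).$$

An *evaluation* at $x\in X$ returns the values, gradients and Hessians of $f$ and all $a_i$. At any other point it reports only that $x\notin X$. An *interior method* receives $n,m,x_0,\epsilon$ and accesses the problem only through evaluations.

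We call a set or function *definable* if it is globally subanalytic. This class contains the semialgebraic sets and the restrictions to a compact box of functions analytic near that box. It is closed under first-order definitions, and thus under differentiation and finite suprema. We use the following standard facts [3].

- **(D1)** The members of a definable family of subsets of $\mathbb R^e$ have a uniformly bounded number of connected components.
- **(D2)** One can definably choose a point from each nonempty member of a definable family.
- **(D3)** For a definable family of univariate functions, each domain splits into a uniformly bounded number of points and intervals on which the function is $C^1$ and monotone.
- **(D4)** A definable function $R:(0,1/2]\to\mathbb R$ is bounded by a power of $1/t$ as $t\downarrow0$.

We also need the preparation theorem of Parusiński and Lion–Rolin [4, 5], in the form for several functions given in [6].

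- **(D5)** Let $g_1,\dots,g_n$ be definable functions of $(\lambda,s)\in\mathbb R^e\times\mathbb R$ on a common domain. The domain has a finite definable partition into parts whose fibers over $\lambda$ are points, and parts whose fibers are open intervals. On a part of the second kind,
$$g_j(\lambda,s)=A_j(\lambda)\,|s-c(\lambda)|^{q_j}\,U_j(\nu(\lambda,s)).$$
Here $c(\lambda)$ lies outside the fiber and $q_j$ is rational. The map $\nu$ is bounded, with components $\beta_i(\lambda)|s-c(\lambda)|^{q'_i}$ for rational $q_i'$. Each $U_j$ is analytic and nonvanishing near the closure of the range of $\nu$.

### 1.2 Related work and motivation

Bounds under finite smoothness are powers of $1/\epsilon$. This includes the bounds for nonconvex constraints in [1, 7], the recent bounds of Jiang et al. under linear independence [8], and the bound of Hamad and Hinder for convex problems without self-concordance [9]. In the dimension-free nonconvex setting, such dependence is unavoidable [10]. Approximating KKT points of box-constrained quadratic programs is CLS-complete [11], so total work polynomial in both $n$ and $\log(1/\epsilon)$ should not be expected.

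For explicitly given polynomials, real algebraic methods already approximate global solutions with doubly logarithmic dependence on the accuracy [12]. We claim no improvement in that case. Applying those methods to black-box analytic data through tensor-product interpolation takes on the order of $\ell^n$ evaluations. Our exponents do not depend on $n$.

Extrapolation along barrier trajectories goes back to Fiacco and McCormick [13]; see [14] for a recent analysis at regular solutions. Fractional power series are used near singular endpoints in [15, 16, 17]. Those analyses concern the tail of a path for a fixed problem.

Several ingredients are borrowed. The recursion on slices follows the idea of Canny's roadmap [18]. Lemma 4(iii) is a quantitative Sard estimate in the style of Yomdin [19]. The use of logarithmically many analytic charts, and of annuli in their place, comes from [20, 21]. Lemma 8 uses a determinant argument familiar from greedy approximation [22]. Our contribution is a descent method for which these tools yield a uniform bound, together with a matching lower bound.

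## 2 A trust-region IPM that follows valleys

The method runs *trials*, each governed by an integer $r\ge1$. We first describe one trial.

### 2.1 The barrier and the tolerances

Draw $\eta$ uniformly from $\{\delta^2,\dots,\delta^{r+1}\}$ and define on $X$

$$F(x)=f(x)-f(x_0)+\frac{\eta}{p(x)}.$$

At each $x$, the gradient of $F$ equals the gradient of the log barrier $f-\mu\sum_i\log a_i$ for the value $\mu=\eta/p(x)$. The advantage of $F$ is that slacks on its sublevel sets are bounded below by a multiple of $\eta$.

Fix a nondecreasing, piecewise polynomial $C^3$ function $\chi$ with $\chi(t)=t$ for $t\le1$ and $\chi(t)=2$ for $t\ge3$. Let $G=\chi\circ F$ on $X$ and $G=2$ elsewhere.

Set $\zeta_n=\delta^{5r}$. For $k=n,\dots,1$, set

$$\sigma_k=\zeta_k^{3n+20},\qquad \omega_k=2^{-N_k},\qquad \zeta_{k-1}=\omega_k^2,$$

where $N_k$ is the least power of two for which $\omega_k\le\sigma_k^{16}$. Finally, let $\tau=\omega_1^5$. Since $\omega_k>\sigma_k^{32}$, there is a constant $c_n$ depending only on $n$ such that

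$$\delta^{c_nr}\le\tau\le\delta,\qquad N_k\le c_nr\ell. \tag{1}$$

A *query* requests the value, gradient and Hessian of $G$ at a point. Section 2.3 explains how queries are answered, usually without an evaluation. Tildes mark quantities computed from the answers.

### 2.2 The descent procedure

At level $k$ the last $n-k$ coordinates are frozen. We write the others as $z=(u,s)\in\mathbb R^{k-1}\times\mathbb R$ and identify $z$ with the full point. Derivatives are taken with respect to $z$, and we drop the subscript $k$ from the tolerances.

A queried point is *certified* if

$$|s|\le1,\qquad \tilde\nabla^2_{uu}H\succeq2\sigma I,\qquad \|\tilde\nabla_uH\|\le\sigma^4,$$

with $H$ as defined below. It is *centered* if also $\|\tilde\nabla_uH\|\le\omega$. Conditions on $u$ are vacuous when $k=1$.

**Descend**$(k,x,b)$. If $k=0$, return $x$. Otherwise draw $\xi$ uniformly from $[-\zeta^2,\zeta^2]^{k-1}$, pad it with zeros, and put $H(x)=G(x)-(b+\xi)^Tx$. Repeat the following round.

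1. Query $x$. If $\|\tilde\nabla H\|\le\zeta/2$ and $\tilde\nabla^2H\succeq-(\zeta/2)I$, return $x$.
2. Move to a minimizer of the queried quadratic model of $H$ within radius $\zeta^3$.
3. Add to $s$ a uniform random number from $[-\zeta^9,\zeta^9]$.
4. Set $x\gets$ **Descend**$(k-1,x,b+\xi)$.
5. Set $x\gets$ **Slide**$(x)$.

**Slide**$(z)$. Query $z$, choose $d\in\{-1,1\}$ with $d\,\tilde\partial_sH(z)\le0$, and set $h=1$. Make $rN$ attempts as follows, and then return $z$.

1. Compute $z^+=$ **Extend**$(z,dh)$ and, unless this fails, query $z^+$.
2. Accept if $z^+$ is centered, $\tilde H(z^+)\le\tilde H(z)$ and $d\,\tilde\partial_sH(z^+)\le0$. The comparison uses the stored answer at $z$.
3. On acceptance set $z\gets z^+$ and $h\gets\min\{2h,1\}$. Otherwise set $h\gets h/2$.

**Extend**$((u,s),h)$. If $k=1$, return $s+h/2$. Otherwise let $P$ be the constant polynomial $u$. For $j=1,2,4,\dots,N$, do the following.

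1. Set $T_j=2^{-N/j}$ and $t_i=T_j\,i/j$ for $i=1,\dots,j$.
2. For each $i$, take four Newton steps on $\nabla_uH(\cdot,s+ht_i)=0$ from $P(t_i)$, and call the result $u_i$. Fail as soon as a queried point is not certified.
3. Replace $P$ by the polynomial of degree less than $j$ with $P(t_i)=u_i$.

Return $(u_N,s+h/2)$.

### 2.3 Answering queries

Let $\varrho=r/(r+1)$, let $\mathsf T_j$ be the Chebyshev polynomials, and define the square-summable vector

$$\Phi(x)=\Big(\varrho^{|\alpha|}\prod_{i=1}^n\mathsf T_{\alpha_i}(x_i)\Big)_{\alpha\in\mathbb Z_{\ge0}^n},\qquad x\in Q.$$

Summing geometric series gives $\langle\Phi(x),\Phi(x')\rangle$ in closed form as a rational function. Projections onto spans of these vectors therefore need only a Gram matrix.

The trial keeps a list $Z$ of evaluated points of $X$, initially empty. A query outside $Q$ is answered by $G=2$ with zero derivatives. For $x\in Q$, compute the projection $\sum_{z\in Z}\lambda_z\Phi(z)$ of $\Phi(x)$ onto the span of $\Phi(Z)$.

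- If the residual has norm at most $\tau$, combine the stored evaluations with weights $\lambda_z$. Compute the answer as if this combination were the evaluation at $x$.
- Otherwise evaluate at $x$ and answer exactly. If $x\in X$, append it to $Z$.

### 2.4 The complete method

**Algorithm 1.** Evaluate at $x_0$. In stage $j=1,2,\dots$, run a fresh trial for each $r=1,\dots,j$. A trial computes $x=$ **Descend**$(n,x_0,0)$, and is abandoned if it exceeds $j\ell$ evaluations or $j\ell^2$ queries. If it finishes, evaluate at $x$. If $x\in X$, set $y_i=\eta/(p(x)a_i(x))$, and stop if (KKT1) and (KKT2) hold.

The algorithm has no problem-dependent parameters.

## 3 Lemmas on the barrier and its valleys

Assumption 1 holds throughout Sections 3 and 4. The letter $C$ denotes constants that depend only on the family, and not on $\theta,x_0,\epsilon$ or $r$. We take $r$ larger than a threshold that depends only on the family. Since $\zeta_k\le2^{-5r}$, every $\zeta_k$ is then smaller than any constant of this kind that we need. Constants in $\mathcal O(\cdot)$ may also depend on $r$.

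### 3.1 Arcs and the barrier

**Lemma 1.** Consider a definable family of maps $\gamma$ from subsets of $[-1,1]$ to $Q$. Each domain is a union of at most $C$ points and open intervals. On each such interval $I$,

$$\gamma(s)=U(\nu(s)),\qquad \nu(s)=(\beta_it^{e_i})_i\in K,\qquad t=|s-c|^{1/q},\quad c\notin I. \tag{2}$$

Here $K$ is compact, $U$ is analytic near $K$, and $q\ge1$ and the $e_i$ are integers. The data $K,U,q,e_i$ come from a finite list that depends only on the family. Moreover,

$$\|\gamma^{(j)}(s)\|_\infty\le j!\,\big(C/\operatorname{dist}(s,\partial I)\big)^j\qquad\text{for all } j\ge1. \tag{3}$$

*Proof.* Apply (D5) to the components of $\gamma$. They are bounded and the units $U_j$ are bounded away from zero, so the factors $A_j|s-c|^{q_j}$ are bounded. Appending these factors to $\nu$ gives (2).

The map $U$ extends holomorphically, with a uniform bound, to polydiscs of a fixed radius about the points of $K$. For complex $s'$ with $|s'-s|\le\alpha|s-c|$ and $\alpha\le1/2$, the continued components of $\nu$ change by at most $C\alpha$. For a small constant $\alpha$, therefore, $\gamma$ is holomorphic and bounded by $C$ on this disc. Cauchy's estimate and $|s-c|\ge\operatorname{dist}(s,\partial I)$ give (3). ∎

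**Lemma 2.** The function $G$ is $C^3$ on $\mathbb R^n$, and its derivatives of orders one to three have norm at most $1/(2\zeta_n)$. Every query is answered with error at most $\omega_1^4$ in the value, gradient and Hessian.

*Proof.* Where $F\le3$ we have $p\ge\eta/C$. This region is a compact subset of $X$, and $G$ is constant outside it. Hence $G$ is $C^3$, and the chain rule bounds its derivatives by

$$C\eta^{-3}\le C\delta^{-3r-3}\le1/(2\zeta_n).$$

The same reasoning applies to $G$ viewed as a function of the numbers $(f,a_1,\dots,a_m)$ in a bounded box. Thus the answer to a query is a $C\eta^{-3}$-Lipschitz function of the values, gradients and Hessians of $f$ and $a$.

Let $g$ be any entry of these data. It is holomorphic and bounded on a complex neighborhood of $Q$, uniformly in $\theta$. Its Chebyshev coefficients are therefore at most $C\varrho_0^{|\alpha|}$ in magnitude, for some $\varrho_0<1$. For large $r$ we can write $g=\langle w,\Phi\rangle$ on $Q$ with $\|w\|\le C$. A projection residual of at most $\tau$ gives

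$$\Big|g(x)-\sum_z\lambda_zg(z)\Big|\le C\tau.$$

The error in the answer is at most $C\eta^{-3}\tau\le\omega_1^4$. ∎

The next lemma takes the place of a constraint qualification. It shows that the effective barrier parameter $\eta/p$ is usually small at approximately stationary points.

**Lemma 3.** With probability at least $1-C/r$ over $\eta$, every $x\in X$ with $F(x)\le1$ and $\|\nabla F(x)\|\le1$ satisfies $\eta/p(x)<\delta$.

*Proof.* Treat $\delta\in(0,1/2]$ as a free parameter. Let $E$ be the set of $\eta\in(0,1)$ for which the conclusion fails. These sets form a definable family in $(\theta,x_0,\delta)$.

By (D2), choose a violating point $x(\eta)$ for each $\eta\in E$. By (D3), $E$ splits into at most $C$ points and intervals on which $x(\eta)$ is $C^1$ with monotone coordinates. On each interval the curve has length at most $2n$. The value $c(\eta)=F_\eta(x(\eta))$ lies in $[-C,1]$ and satisfies

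$$c'(\eta)=\nabla F^Tx'(\eta)+1/p(x(\eta))\ge-\|x'(\eta)\|+\delta/\eta.$$

Integrating shows that $\beta/\alpha\le e^{C/\delta}$ whenever $[\alpha,\beta]\subseteq E$.

Let $R(\delta)$ be the supremum of $1$ and all these ratios, over all $\theta$ and $x_0$. We have just shown that $R$ is finite. It is also definable and nonincreasing, so (D4) improves the exponential bound to $R(\delta)\le\delta^{-C}$. Each component of $E$ therefore contains at most $C+1$ integer powers of $\delta$. By (D1), the number of components is bounded. ∎

### 3.2 The structure of a valley

Fix a call of Descend at level $k\ge1$, with the frozen coordinates in $[-1,1]$. The accumulated tilt satisfies $\|b+\xi\|_1\le n^2\zeta_n^2$. By Lemma 2, the first three derivatives of $H$ are bounded by $1/\zeta$, and query errors are at most $\omega^4$.

Put $\kappa=\zeta^9$ and $\rho=\zeta^{11}$. Define the valley floor

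$$\Gamma=\{(u,s)\in[-1,1]^k:\ \nabla_uH=0,\ \nabla^2_{uu}H\succ0\}.$$

Let $B$ be the set of $s\in[-1,1]$ for which, at some $u\in[-1,1]^{k-1}$, we have $\|\nabla_uH\|\le\sigma$ and $\nabla_{uu}^2H$ has an eigenvalue in $[-3\sigma,3\sigma]$. For $k=1$, $\Gamma=[-1,1]$ and $B$ is empty.

**Lemma 4.** There are sets $\Sigma\subset[-1,1]$, containing $\pm1$, and $V\subset\mathbb R$, each of size at most $C$, with the following properties. Write $D(s)=\operatorname{dist}(s,\Sigma)$.

(i) Each component $I$ of $[-1,1]\setminus\Sigma$ is contained in $B$ or disjoint from it. Over $I$, the set $\Gamma$ consists of at most $C$ branches $(u(s),s)$ of the form (2). For a constant $C_0\ge1$,
$$\|u^{(j)}(s)\|_\infty\le j!\,(C_0/D(s))^j\qquad\text{for all }j\ge1.$$
On each branch, $v(s)=H(u(s),s)$ satisfies one of $v'>\kappa$, $v'<-\kappa$ or $|v'|\le\kappa$ throughout $I$.

(ii) Call a point of $\Gamma$ *terminal* if $D(s)\le\rho$ or its branch has $|v'|\le\kappa$. The value of $H$ at a terminal point is within $2\zeta^9$ of $V$.

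(iii) With probability at least $1-C\zeta^9$ over $\xi$, the set $B$ has length at most $\rho$.

*Proof.* All these objects form definable families in $\theta,x_0,\eta,\zeta$, the tilts and the frozen coordinates. The fibers of $\Gamma$ over $s$ are discrete, so (D1) bounds their size. Order each fiber lexicographically and apply Lemma 1 to the resulting maps.

Let $\Sigma$ contain $\pm1$, the points and endpoints supplied by Lemma 1, and the boundary points of $B$ and of the sets where $v'>\kappa$ or $v'<-\kappa$. By (D1), this proves (i).

Let $V$ consist of the values of $H$ on $\Gamma$ over $\Sigma$ and the endpoint limits of every $v$. Since $v'=\partial_sH$ is bounded by $1/\zeta$, these limits exist. A terminal value is within $\max\{\rho/\zeta,2\kappa\}=2\zeta^9$ of $V$, proving (ii).

For (iii), assume $e=k-1\ge1$, fix $s$, and put $g=G-b^Tx$. Let $A$ be the image under $\nabla_ug(\cdot,s)$ of the points of $[-1,1]^e$ where $\nabla^2_{uu}g$ has an eigenvalue in $[-3\sigma,3\sigma]$. This set does not depend on $\xi$ and lies in $[-1/\zeta,1/\zeta]^e$. The area formula gives $\operatorname{vol}(A)\le C\sigma\zeta^{1-e}$.

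If $s\in B$, then $\xi\in A+[-\sigma,\sigma]^e$. Form this sum one coordinate at a time. By (D1), each line parallel to an axis meets each intermediate set in at most $C$ intervals. Each addition therefore increases the volume by at most $C\sigma\zeta^{1-e}$. It follows that

$$\Pr(s\in B)\le C\sigma\zeta^{1-3e}\le C\zeta^{20}.$$

Fubini's theorem and Markov's inequality give (iii). ∎

### 3.3 Moving along a valley

Although the Newton basin may be very narrow, Extend can advance by a constant fraction of the distance to $\Sigma$.

**Lemma 5.**

(i) A certified point $z$ lies in $Q$, and in $X$ if $k\ge2$. It is within $2\sigma^3$ of a point $z^*\in\Gamma$ with the same $s$. If $z$ is centered, then $\|z-z^*\|\le\omega^{1/2}$ and
$$|\tilde H(z)-H(z^*)|\le\sigma,\qquad|\tilde\partial_sH(z)-\partial_sH(z^*)|\le\sigma. \tag{4}$$

(ii) Suppose $z$ is centered, $s$ lies in a component $I$ disjoint from $B$, and $|h|\le D(s)/(2C_0)$. Then Extend$(z,h)$ returns a centered point within $\omega^3$ of $(u(s+h/2),s+h/2)$, where $u(\cdot)$ is the branch through $z^*$.

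*Proof.* The case $k=1$ is immediate, so assume $k\ge2$.

At a certified point, $\|\nabla_uH\|\le2\sigma^4$, and $\nabla^2_{uu}H\succeq\sigma I$ on the ball of radius $\sigma^2$ about $u$. This ball lies in $X$, because the Hessian of $G$ vanishes outside $X$. By strong convexity, the minimizer on the ball is interior and at distance at most $\|\nabla_uH\|/\sigma$. This distance is at most $2\sigma^3$, and at most $2\omega/\sigma\le\omega^{1/2}$ for a centered point. The errors in (4) are at most $\omega^{1/2}/\zeta+\omega^4\le\sigma$.

For (ii), the branch has $\nabla^2_{uu}H\succ3\sigma I$ throughout $I$. A point whose $u$-distance $e$ from the branch is at most $\omega^{3/8}\le\sigma^6$ is therefore certified. A Newton step from it has error

$$e^+\le\frac{e^2/(2\zeta)+2\omega^4}{2\sigma}\le\max\{\omega^{-1/8}e^2,\ \omega^3\}.$$

Four steps give errors at most $\omega^{5/8},\omega^{9/8},\omega^{17/8},\omega^3$. It remains to show that every predictor $P(t_i)$ has error at most $\omega^{3/8}$.

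Let $\bar u(t)=u(s+ht)$ for $t\in[0,1/2]$. Since $D(s+ht)\ge D(s)/2$, Lemma 4 gives $\|\bar u^{(j)}\|_\infty\le j!$. The first node is $t=\omega$, so the first predictor has error at most $\omega^{1/2}+\sqrt n\,\omega$.

Suppose the $j\le N/2$ values of one block have error at most $\omega^3$. On $[0,T_{2j}]$, interpolation of the exact values has error at most $T_{2j}^{\,j}=\omega^{1/2}$ in each coordinate. On that interval, the absolute values of the Lagrange basis polynomials sum to at most

$$\Big(\frac{T_{2j}}{T_j}\Big)^{j-1}\sum_{i=1}^j\frac{j^{j-1}}{(i-1)!\,(j-i)!}
=\Big(\frac{T_{2j}}{T_j}\Big)^{j-1}\frac{(2j)^{j-1}}{(j-1)!}
\le2^{N/2}\,8^{j}\le\omega^{-2}.$$

The predictors for the next block thus have error at most $\sqrt n(\omega^{1/2}+\omega)\le\omega^{3/8}$. By induction the final point has error at most $\omega^3$, so it is centered. ∎

Slide may change branches or pass over a local minimum. The next lemma allows both, because it refers only to values.

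**Lemma 6.** Suppose $B$ has length at most $\rho$ and Slide starts at a centered point $z_{\rm in}$. Then its output $z_{\rm out}$ is centered, and some $w\in V$ satisfies

$$H(z_{\rm out})-\zeta^8\le w\le H(z_{\rm in})+\zeta^8.$$

*Proof.* The current point $z$ is always centered and its stored value never increases. By (4) and Lemma 4(ii), it suffices to show that $z^*$ is terminal at some time. Suppose it never is.

Then $D(s)>\rho$, so the component $I$ containing $s$ is too long to lie in $B$. Also $d\,v'(s)\le\sigma<\kappa$ by (4). Since $z^*$ is not terminal, $d\,v'<-\kappa$ throughout $I$.

We claim that every attempt with

$$D(s)/(4C_0)\le h\le D(s)/(2C_0)$$

is accepted. Lemma 5(ii) gives a centered point, whose queried value and slope are within $\sigma$ of those on the branch. The slope test holds because $\sigma<\kappa$. The value test holds because $v$ falls by at least $\kappa h/2\ge\zeta^{20}/(8C_0)\ge2\sigma$.

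Next, $h\ge D(s)/(4C_0)$ at all times. This holds whenever $h=1$, and so initially. By the claim, a rejection requires $h>D(s)/(2C_0)$, so halving preserves the inequality. An acceptance increases $D$ by at most $h/2$, so doubling preserves it too.

Each accepted step therefore covers an interval on which $\int ds/\max\{D(s),\rho\}\ge1/(8C_0+1)$. These intervals do not overlap, since $d$ is fixed, and

$$\int_{-1}^1\frac{ds}{\max\{D(s),\rho\}}\le2|\Sigma|\,(1+\log(1/\rho)).$$

Hence there are at most $C\log(1/\rho)$ acceptances. Since $h\ge\rho/(4C_0)$, rejections outnumber acceptances by at most $\log_2(4C_0/\rho)$. But Slide makes $rN\ge r\log(1/\rho)$ attempts, a contradiction for large $r$. ∎

## 4 Bounds for finding approximate KKT points

A trust-region step decreases $H$ only by a power of $\zeta$. That small decrease is nevertheless enough to rule out one more element of $V$ in every round.

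**Lemma 7.** Consider a call Descend$(k,x,b)$ with $x\in Q$ and $G(x)\le\frac32-\frac k{2n}$, and put $g=G-b^Tx$. With probability at least $1-\zeta_k$, it returns $x'\in Q$ with

$$g(x')\le g(x)+\zeta_k,\qquad\|\nabla g(x')\|\le\zeta_k,\qquad\nabla^2g(x')\succeq-\zeta_kI,$$

after at most $C$ rounds in total, counting all recursive calls. Derivatives refer to the first $k$ coordinates.

*Proof.* We use induction on $k$, the case $k=0$ being trivial. Assume that $B$ has length at most $\rho$. Call a round *good* if step 3 produces $s\notin B$ and step 4 satisfies the inductive conclusion.

Suppose round $i$ starts at $x_i\in Q$ with $H(x_i)\le H(x)$ and does not return. Every point of $Q$ with $H\le H(x)$ satisfies

$$G\le G(x)+2n^2\zeta_n^2\le\frac32-\frac{k-1}{2n}. \tag{5}$$

As $G=2$ on the boundary of $Q$, the point $x_i$ is at distance at least $\zeta/2$ from that boundary. Steps 2 and 3 thus stay in $Q$.

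Since the stopping test failed, a step along the negative gradient or along an eigenvector lowers the quadratic model by at least $\zeta^7/4$. The model error is at most $\zeta^8/6+2\omega^4$, so step 2 lowers $H$ by at least $\zeta^7/5$. Step 3 raises $H$ by at most $\zeta^8$. By (5), the inductive hypothesis applies in step 4. Conditionally on the past, the round fails to be good with probability at most $\rho/(2\zeta^9)+\omega^2\le\zeta^2$.

In a good round, step 4 raises $H$ by at most $\omega^2$. It ends with $\|\nabla_uH\|\le\omega^2$ and $\nabla^2_{uu}H\succeq-\omega^2I$. Since $s\notin B$, all eigenvalues of this Hessian exceed $3\sigma$, so the point is centered. Lemma 6 now gives $x_{i+1}\in Q$ and $w_i\in V$ with

$$w_i\le H(x_i)-\zeta^7/5+3\zeta^8,\qquad H(x_{i+1})\le w_i+\zeta^8.$$

Thus $H(x_{i+1})<H(x_i)$, and the next good round has $w_{i+1}<w_i$. There cannot be more than $|V|$ consecutive good rounds.

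Consequently the call returns after at most $|V|$ complete rounds, all good, except with probability $C\zeta^9+(|V|+1)\zeta^2\le\zeta$. The bound on all recursive rounds follows by induction. Finally, $g=H+\xi^Tx$ and $\|\xi\|_1\le n\zeta^2$, so the stopping test and the decrease of $H$ give the three inequalities. ∎

It remains to show that most queries need no evaluation.

**Lemma 8.** Fix a call of Descend, with valley floor $\Gamma$. If $\delta$ is below a threshold depending only on the family and $r$, then $Z$ contains only $\mathcal O(\ell)$ points within distance $\delta$ of $\Gamma$.

*Proof.* We first find a subspace of dimension $\mathcal O(\ell)$ that is within $\tau^3$ of $\Phi(x)$ for every such point $x$.

The set $\Gamma$ consists of at most $C$ arcs of the form (2), counting points as constant arcs. Near one arc, write $x=U(\nu(s))+e$ with $\|e\|\le\delta$. Since $\varrho<1$, the map $\Phi$ is holomorphic and bounded on a complex neighborhood of $Q$. Hence there is $c_1>0$, depending only on the family and $r$, such that

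$$(\nu,e)\mapsto\Phi(U(\nu)+e)$$

is holomorphic and uniformly bounded on the polydisc of radius $2c_1$ about any $(\nu(s_0),0)$. Because $K$ is compact, $\mathcal O(1)$ concentric polydiscs of radius $c_1$ cover all the pairs $(\nu(s),e)$.

On each polydisc, truncate the Taylor series below degree $M$ in each component of $\nu$ and below degree $J$ in each component of $e$. The error is $\mathcal O(2^{-M}+(\delta/c_1)^J)$. By (1), for small $\delta$ this is at most $\tau^3$ with $M=\mathcal O(\ell)$ and $J=\mathcal O(1)$.

Now substitute (2). Every component of $\nu$ is a monomial in the same variable $t$. The truncated series becomes $\sum_{j,\alpha}t^je^\alpha w_{j,\alpha}$, with fixed vectors $w_{j,\alpha}$, integers $|j|=\mathcal O(M)$, and $\alpha_i<J$. There are only $\mathcal O(\ell)$ such vectors. Collecting them over all arcs and polydiscs gives the subspace. Let $d_0=\mathcal O(\ell)$ be a positive integer bounding its dimension.

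Suppose $Z$ contains $2d_0$ points near $\Gamma$, and form the matrix with their vectors $\Phi$ as columns, in order of insertion. Each column is farther than $\tau$ from the span of its predecessors. The product of the singular values therefore exceeds $\tau^{2d_0}$.

On the other hand, let $M_0=\sup_Q\|\Phi\|$. The largest $d_0$ singular values are at most $M_0\sqrt{2d_0}$, and the others are at most $\tau^3\sqrt{2d_0}$. Hence $1<2d_0M_0\tau=\mathcal O(\ell\delta)$, which is false for small $\delta$. ∎

**Theorem 1.** Suppose Assumption 1 holds. There is a constant $C$, depending only on the family, such that the following holds for every $\theta\in\Theta$, $x_0\in X$ and $\epsilon\in(0,1/2]$. In exact arithmetic, Algorithm 1 terminates with probability one and returns $(x,y)$ satisfying (KKT1) and (KKT2). In expectation it uses at most

- $C\ell$ evaluations,
- $C\ell^2$ Newton systems, definiteness tests and trust-region subproblems of order at most $n$, and
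- $C\ell^4$ further arithmetic operations.

*Proof.* Fix one $r$ large enough for the preceding lemmas. We have $G(x_0)=\eta/p(x_0)\le\epsilon/2$, so Lemma 7 applies with $k=n$. For large $r$, the conclusions of Lemmas 3 and 7 hold together with probability at least $1/2$. Consider such a trial, ignoring its budgets for now.

*Correctness.* The output has $G(x)\le\epsilon/2+\zeta_n\le\epsilon<1$. Hence $x\in X$, $G=F$ near $x$, and $f(x)\le f(x_0)+\epsilon$. Lemma 3 gives $\mu:=\eta/p(x)<\delta$. With $y_i=\mu/a_i(x)$ we obtain $y^Ta(x)=m\mu\le\epsilon$ and $\|\nabla_x\mathcal L\|=\|\nabla F\|\le\epsilon$. Moreover,

$$-\epsilon I\preceq\nabla^2F=\nabla^2_{xx}\mathcal L+\nabla a^TYS^{-1}\nabla a+\mu\Big(\sum_i\frac{\nabla a_i}{a_i}\Big)\Big(\sum_i\frac{\nabla a_i}{a_i}\Big)^T.$$

By Cauchy–Schwarz, the last term is at most $m\nabla a^TYS^{-1}\nabla a$. This proves (KKT2).

*Cost of this trial.* There are $\mathcal O(1)$ rounds and calls. By (1), each round has $\mathcal O(\ell)$ attempts of $\mathcal O(\ell)$ queries each, for $\mathcal O(\ell^2)$ queries in total.

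Extend stops at its first uncertified query. So all but $\mathcal O(\ell)$ queries are certified queries inside Extend, with $k\ge2$. By Lemma 5, these lie in $X$ and within $\delta$ of the relevant $\Gamma$. Each one that causes an evaluation is added to $Z$. Lemma 8 therefore bounds the number of evaluations by $\mathcal O(\ell)$. If $\delta$ exceeds the threshold in that lemma, then $\ell$ is bounded and the query bound gives the same conclusion.

*The stages.* There is thus a $j_0$, depending only on the family, such that this trial fits within the budgets of every stage $j\ge j_0$. Each such stage stops the algorithm with probability at least $1/2$.

Up to factors depending only on $n$ and $m$, stage $j$ makes at most $j^2\ell$ evaluations and $j^2\ell^2$ queries. Each query is accompanied by a bounded number of subproblems of order at most $n$. Interpolation, projection and updating the Gram factorization cost at most a constant times $j^2\ell^2$ operations per query. Summing over $j$ against the geometric tail gives the bounds. ∎

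**Remark.** The constant in Theorem 1 comes from (D1)–(D5) and compounds through $n$ levels of recursion. We do not estimate it, and we make no claim that Algorithm 1 is practical as stated.

## 5 Extensions and comparison with existing results

### 5.1 Equality constraints and infeasible starts

Suppose there are also constraints $c(x)=0$, which $x_0$ may violate. Violated inequalities can be put in this form using bounded slack variables.

**Corollary 1.** Suppose Assumption 1 holds, $x_0\in X$, and $c$ is analytic near $Q\times\Theta$ and is included in each evaluation. With $\mathcal O(\ell)$ expected evaluations one can find $x\in X$ and $\hat y\ge0$ with $\hat y^Ta(x)\le\epsilon$ such that one of the following holds:

- $\|c(x)\|\le\epsilon$ and $\|\nabla f-\nabla a^T\hat y-\nabla c^T\lambda\|\le\epsilon$ for some $\lambda$.
- $\|c(x)\|>\epsilon$ and $\big\|\nabla\|c\|-\nabla a^T\hat y\big\|\le\epsilon(1+\|\nabla f\|)$, so $x$ is an approximate KKT point for minimizing the violation.

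*Proof.* The objectives $\alpha f+\frac12\|c\|^2$ with $\alpha\in[0,1]$ form an analytic family. Apply Theorem 1 with $\alpha=\epsilon^2$ and tolerance $\epsilon^3$. Divide (KKT1) by $\epsilon^2$ if $\|c(x)\|\le\epsilon$, and by $\|c(x)\|$ otherwise. ∎

### 5.2 A matching lower bound

**Theorem 2.** For every interior method, possibly randomized, there is a family satisfying Assumption 1 with $n=m=2$, and a fixed start with $p(x_0)\ge1/500$, for which the following holds. Take $\theta=\epsilon=2^{-j}$. The probability that the method finds a solution of (KKT1) with $x\in X$ in fewer than $\lfloor\log(1/\epsilon)/240\rfloor$ evaluations tends to zero as $j\to\infty$.

*Proof.* Let $\phi$ be analytic near $[-1,1]$, with $|\phi|,|\phi'|\le1/10$ on that interval. Put $z=x_2-\phi(x_1)$ and

$$f=-x_1,\qquad a_1=\theta-x_1z^2-z^4,\qquad a_2=\tfrac14-x_1^2,\qquad\theta\in[0,\tfrac1{100}]. \tag{6}$$

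Feasible points have $|z|<0.73$, so Assumption 1 holds. At $x_0=(-0.4,0.45)$ we have $p(x_0)\ge1/500$. For $x_1\ge0$, strict feasibility forces $|z|<\theta^{1/4}$.

*Every solution has $x_1\ge1/4$.* Let $\theta=\epsilon\le1/200$ and $A=\partial a_1/\partial x_2$. The second component of the gradient condition gives $|y_1A|\le\epsilon$. The identity $a_1-zA/2=\epsilon+z^4$ then gives

$$2\sqrt\epsilon\,y_1z^2\le y_1(\epsilon+z^4)\le2\epsilon.$$

The first component is $-1+y_1z^2+y_1\phi'A+2y_2x_1$, so $2y_2x_1\ge1-\sqrt\epsilon-2\epsilon\ge1/2$. Thus $x_1>0$ and $y_2\ge1/2$. Complementarity gives $a_2\le2\epsilon$, and hence $x_1\ge1/4$.

*Some evaluation must be far from its predecessors.* Let $K=\lfloor\log(1/\epsilon)/240\rfloor$, and count the output as a last evaluation. Suppose one of the first $K$ evaluations is in $X$ with $x_1\ge1/4$. Let $t_1,t_2,\dots$ be the first coordinates of those in $X$, and put $R_0=0$ and $R_i=\max\{0,t_1,\dots,t_i\}$.

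Let $i$ be the first maximizer of $R_i-i/(8K)$. Then $i\ge1$, $t_i=R_i>0$, and $t_i-t_l\ge(i-l)/(8K)$ for $l<i$. Consequently,

$$\prod_{l<i}|t_i-t_l|\ge\frac{(i-1)!}{(8K)^{i-1}}\ge e^{-8K}. \tag{7}$$

*Such an evaluation is unlikely to be feasible.* Draw $\phi(t)=\sum_{l\ge0}g_l2^{-l}t^l$ with independent standard normal $g_l$. This series almost surely has radius of convergence $2$, and it satisfies our bounds on $\phi$ with positive probability.

Fix the method's random seed and a subset $\Pi\subseteq\{1,\dots,K\}$. Simulate the method by revealing $\phi,\phi',\phi''$ at the evaluations indexed by $\Pi$, and answering "not in $X$" at the others. Stop if an evaluation in $\Pi$ lies outside $Q$. The true run agrees with one of these $2^K$ simulations.

In a fixed simulation, each observation is a linear functional of $\phi$ chosen from the earlier observations. Thus $\phi$ remains conditionally Gaussian. The polynomial $P(t)=\prod_{l<i}(t-t_l)^3$ is annihilated by all observations made before $t_i$. Its coefficient vector in the basis $2^{-l}t^l$ has norm at most $3^{3K}$. Whenever (7) holds, the conditional standard deviation of $\phi(t_i)$ is therefore at least

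$$3^{-3K}|P(t_i)|\ge e^{-28K}.$$

The conditional probability that $|z|<\epsilon^{1/4}$ at this evaluation is then at most $e^{28K}\epsilon^{1/4}$.

A union bound over simulations and evaluations bounds the probability of reaching $X\cap\{x_1\ge1/4\}$ by $K2^Ke^{28K}\epsilon^{1/4}\le\epsilon^{1/8}$. This is summable over $\epsilon=2^{-j}$. By Tonelli's theorem, for almost every $\phi$ the corresponding probability over the method's seed tends to zero. Choose such a $\phi$ satisfying $|\phi|,|\phi'|\le1/10$. ∎

**Remark.** Family (6) also explains why the method needs long extrapolated steps. Take $\phi(t)=t^2/20$ and $\theta=\epsilon$. For $x_1\ge1/8$, feasibility requires $|z|\le\sqrt{8\epsilon}$. Along a segment of horizontal length $\lambda$, the second difference of $z$ at the endpoints and midpoint has magnitude $\lambda^2/40$. A feasible segment in this region thus has $\lambda=\mathcal O(\epsilon^{1/4})$. Any method whose consecutive iterates are joined by feasible segments, as in [1], needs $\Omega(\epsilon^{-1/4})$ iterations to reach (KKT1) on this planar polynomial family.

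### 5.3 Comparison

The table records only the dependence on $\epsilon$, with all tolerances set equal and the initial slacks fixed.

| Method | Assumptions | Output | Evaluations |
|---|---|---|---|
| Nesterov–Nemirovskii [2] | convex, self-concordant barrier | $\epsilon$-optimal point | $\mathcal O(\log(1/\epsilon))$ |
| Hamad–Hinder [9] | convex, Lipschitz derivatives | $\epsilon$-optimal point | $\tilde{\mathcal O}(\epsilon^{-2/3})$ |
| Birgin et al. [7], second order | Lipschitz functions and derivatives | unscaled KKT point or infeasibility certificate | $\mathcal O(\epsilon^{-7/2})$ |
| Hinder–Ye [1] | Lipschitz derivatives | Fritz John point | $\mathcal O(\epsilon^{-7/4})$ |
| Jiang et al. [8], first order | Lipschitz derivatives, linear independence | KKT point | $\mathcal O(\epsilon^{-7/4})$ |
| Theorem 1 | compact analytic family | unscaled second-order KKT point | $\mathcal O(\log(1/\epsilon))$, expected |

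The bound of [1] assumes less smoothness and has explicit, dimension-free constants, so Theorem 1 does not subsume it. Theorem 2 concerns only evaluations by interior methods. It leaves open whether information at infeasible points can help, and whether the number of Newton systems can be reduced from $\mathcal O(\ell^2)$ to $\mathcal O(\ell)$.
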